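# Universality of Dynamic Ward Equivalents on Frequency Bands in Lossy Classical Power Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energy-based methods locate a forced oscillation by relying on a sign property of the admittance that the network presents to the source, its dynamic Ward equivalent (DWE). This paper asks which admittances a lossy classical network can present. Fix any positive R/X ratio, inertia and damping. We prove that, on any compact band of positive frequencies, every continuous matrix function is a uniform limit of DWEs of networks with these parameters. The networks are stable when their boundary voltages are held fixed. Their size, line strengths, loading and small transient reactance are chosen by the construction. Thus no nontrivial quadratic terminal law holds for all such networks, and a source can look strictly passive across a whole band. The latter contradicts a theorem in the literature, to which we also give a three-bus counterexample. Finally, consider networks with a generator at every interior bus, zero transient reactance, bounded line angles, and damping-to-inertia ratios bounded below. At a fixed frequency, the least number of generators that makes a source look strictly passive is of exact order X/R as R/X tends to zero.

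## I. Introduction

A forced oscillation (FO) is usually cured by finding the device that drives it. The Dissipating Energy Flow (DEF) method [1], [2] does so by evaluating a quadratic form in the voltage and current oscillations at each terminal. In a classical system without resistance, only the source can emit this quantity [3]. With resistance, the method can be misled [4].

Chevalier, Vorobev and Turitsyn [5] reduced the performance of the method to one object, the dynamic Ward equivalent (DWE) seen from the source bus. The DWE determines a $2\times2$ Hermitian matrix $\mathbf N$. The method always succeeds if $\mathbf N\succ0$, always fails if $\mathbf N\prec0$, and depends on the forcing if $\mathbf N$ is indefinite. They proved that no constant transformation makes every element of a lossy classical system passive [5, Thm. 1]. They also argued that part of passivity survives: in such a system, $\mathbf N\prec0$ should be impossible [5, Thm. 4 and Remark 1].

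Later work has rotated the quadratic form to account for resistance [6] and used frequency-dependent supply rates to certify stability [7]. Sun [8] determined when sources are identifiable if the system model is known. If the model is unknown, a terminal method can rely only on properties shared by all admissible networks. This raises a synthesis question: *which matrix functions are DWEs?* Such questions have been answered for passive electrical and mechanical networks [9], but we know of no treatment for lossy generator networks. This paper makes three contributions.

1. For any prescribed positive R/X ratio, inertia and damping, we show that DWEs of stable networks approximate every continuous matrix function on any compact band of positive frequencies (Theorem 1). Several boundary buses are allowed, under a mild condition on their angles. The network may be large, and its transient reactance must be small. Where [5, Thm. 1] excludes passivity of the individual elements, this excludes every nontrivial closed constraint on their aggregate response in the band.

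2. For networks with zero transient reactance and a generator at every interior bus, we show that $\Theta(X/R)$ generators are necessary and sufficient for $\mathbf N\prec0$ as R/X tends to zero (Theorems 2 and 3). The frequency, a bound on line angles, and a lower bound on damping-to-inertia ratios are held fixed.

3. We give a three-bus counterexample to [5, Thm. 4], with strongly resistive lines, that can be checked by hand.

Section II sets up the model, and Section III carries out the synthesis. Section IV treats source location, Section V gives the small example, and Section VI concludes.

## II. Perturbative Model of an Area

### A. Areas and Their Ward Equivalents

An *area* consists of $n$ interior buses, joined by series lines to one another and to $m$ boundary buses. Each interior bus carries a classical generator and possibly a constant power load. Generator $k$ is a voltage $E_ke^{j\delta_k}$ behind a transient reactance $X'_k$, and it obeys

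$$M_k\ddot\delta_k+D_k\dot\delta_k=P_{m,k}-P_{e,k},\qquad M_k,D_k>0. \tag{1}$$

We specify an operating point by its voltages and let the mechanical powers balance (1).

**Definition 1.** An area is **stable** if its linearization, with the boundary voltages held fixed, is asymptotically stable. It is **stiff** if every $X'_k$ is zero.

Let $\tilde{\mathbf V},\tilde{\mathbf I}\in\mathbb C^{2m}$ be the phasors, at frequency $\Omega$, of the rectangular perturbations of the boundary voltages and of the currents entering the area. Following [5], the DWE is the matrix in $\tilde{\mathbf I}=\mathcal Y(\Omega)\tilde{\mathbf V}$. For $m=1$, put

$$J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad \mathbf M=-jJ,\qquad \mathbf N=\tfrac12\big(\mathbf M\mathcal Y+(\mathbf M\mathcal Y)^\dagger\big).$$

A source at the boundary bus emits the dissipating power $\tilde{\mathbf V}^\dagger\mathbf N\tilde{\mathbf V}$. If the lines have no resistance, then $\mathbf N\succeq0$ [5].

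Throughout, $\mathcal B=[\Omega_1,\Omega_2]\subset(0,\infty)$ is a fixed band, and $\mathbb 1$ is an identity matrix.

### B. Lines and Ties

A line of *strength* $y>0$ and *loss angle* $\varphi\in[0,\pi/2)$ has admittance $ye^{j(\varphi-\pi/2)}$. Its R/X ratio is $\rho=\tan\varphi$. If its end voltages are $Ee^{j\delta}$ and $Ve^{j\theta}$, the power entering at the first end is

$$P=yE^2\sin\varphi+yEV\sin(\delta-\theta-\varphi). \tag{2}$$

A *tie* is a line that ends at a boundary bus. Consider a tie from a generator voltage $e^{j\delta}$ to boundary bus $a$, whose voltage is $V_ae^{j\theta_a}$. Linearizing its current and (2) gives

$$\tilde{\mathbf I}=y\,(B\tilde{\mathbf V}-\mathbf u\,\tilde\delta),\qquad \tilde P=y\,(s\,\tilde\delta-\mathbf v^\top\tilde{\mathbf V}). \tag{3}$$

Here $s=V_a\cos(\delta-\theta_a-\varphi)$. The quantities $B$, $\mathbf u$ and $\mathbf v$ vanish outside the two coordinates of bus $a$. With $\mathbf e(\chi)=(\cos\chi,\sin\chi)^\top$, their values in those coordinates are

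$$B=e^{(\varphi-\pi/2)J},\qquad \mathbf u=\mathbf e(\delta+\varphi),\qquad \mathbf v=\mathbf e(\delta-\varphi+\pi/2).$$

## III. Synthesis of Ward Equivalents

In this section, all generators have inertia $M$, damping $D$ and $E_k=1$, and all lines have the same loss angle $\varphi>0$. We write

$$z=-M\Omega^2+jD\Omega .$$

We build stiff areas without loads, and restore the transient reactance at the end.

### A. A Lossy Feeder as a Delay Line

Fix $\alpha>0$ with $2\alpha+\varphi<\pi/2$.

**Definition 2.** A **feeder** with offset $\delta^\circ$ is a path of generators $1,\dots,n$ joined by lines of a common strength $y$. Its rotor angles repeat the pattern $\delta^\circ,\ \delta^\circ+2\alpha,\ \delta^\circ+\alpha$.

The steps $d_k=\delta_{k+1}-\delta_k$ therefore repeat $2\alpha,-\alpha,-\alpha$. By (2), the linearized powers that the generators send into the feeder are $yL\tilde\delta$, where

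$$(Lx)_k=f_{k-1}(x_k-x_{k-1})+b_k(x_k-x_{k+1}),$$

$f_k=\cos(d_k-\varphi)$ and $b_k=\cos(d_k+\varphi)$. Terms for missing neighbors are omitted. All these coefficients lie in $[\cos(2\alpha+\varphi),1]$.

Define $p_1=1$ and $p_{k+1}=p_kb_k/f_k$, and let $\mathsf P=\operatorname{diag}(p_1,\dots,p_n)$. Then $\mathsf PL$ is symmetric, and

$$x^\top \mathsf PLx=\sum_{k<n}p_kb_k(x_{k+1}-x_k)^2. \tag{4}$$

We have $\log(f_k/b_k)=2\psi(d_k)$, where $\psi(x)=\operatorname{artanh}(\rho\tan x)$. This function is odd, and strictly convex for $x>0$. Hence

$$p_{k+3}=e^{-3\beta}p_k,\qquad \beta=\tfrac23\big(\psi(2\alpha)-2\psi(\alpha)\big)>0. \tag{5}$$

So the weights decay geometrically, although the angles stay in a window of width $2\alpha$. Put $\mu=\sum_{k=1}^\infty p_k$, which depends only on $\alpha$ and $\rho$.

Chains with biased coupling are known to have a uniform spectral gap [10] and exponentially growing responses [11], and their diagonal symmetrization is familiar from [12]. We need the following precise limit.

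In Lemma 1, the constants $c$, $C$ and those in $O(\cdot)$ depend only on $M$, $D$, $\mathcal B$, the numbers $\tau_i$, and a positive lower bound for $\cos(2\alpha+\varphi)$. In particular, they are uniform as $\beta\to0$. With this convention,

$$\beta\le C,\qquad \mu\le C/\beta,\qquad ce^{-\beta(l-k)}\le p_l/p_k\le Ce^{-\beta(l-k)}. \tag{6}$$

**Lemma 1.** Let $\tau_0=0$ and $\tau_1,\dots,\tau_\kappa>0$. For all sufficiently large $\Lambda$, there is a feeder with $y=\Lambda/\beta^2$ and $n\le C\Lambda/\beta$, with positions $\ell_0=1$ and $\ell_1,\dots,\ell_\kappa$, such that $G=(z\mathbb 1+yL)^{-1}$ satisfies

$$\mu G_{\ell_i,1}=\frac{e^{-\tau_iz}}{z}+O(1/\Lambda),\qquad \mu G_{\ell_i,\ell_k}=O(1/\Lambda) \tag{7}$$

on $\mathcal B$, for all $i\ge0$ and $k\ge1$. The residues of $\ell_1,\dots,\ell_\kappa$ modulo 3 can be prescribed.

*Proof.* The inverse exists because $L$ has real spectrum and $\operatorname{Im}z>0$.

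*Step 1: spectral gap.* Let $x$ be real with $x_1=0$. By (6),

$$\sqrt{p_k}\,|x_k|\le C\sum_{i<k}e^{-\beta(k-i)/2}\sqrt{p_ib_i}\,|x_{i+1}-x_i|.$$

Young's convolution inequality and (4) give $x^\top \mathsf Px\le C\beta^{-2}x^\top \mathsf PLx$. For $k\ge2$, let $L_k$ be the principal submatrix of $L$ on $k,\dots,n$. Then $yL_k$ is diagonally similar to a symmetric matrix with eigenvalues $\lambda_\nu\ge c\Lambda$. Each diagonal entry of $(z\mathbb 1+yL_k)^{-1}$ is therefore a nonnegative combination of the functions $1/(z+\lambda_\nu)$. Take $\Lambda$ so large that $|z|\le\lambda_\nu/2$ on $\mathcal B$.

*Step 2: propagation across one line.* A vector that satisfies rows $k,\dots,n$ of $(z\mathbb 1+yL)x=0$ has $x_k=r_kx_{k-1}$, where

$$r_k(z)=yf_{k-1}\big[(z\mathbb 1+yL_k)^{-1}\big]_{kk}.$$

Constant vectors are solutions at $z=0$, so $r_k(0)=1$. Thus $r_k=\sum_\nu\omega_\nu\lambda_\nu/(z+\lambda_\nu)$ for some probability weights $\omega_\nu$. With $\Delta_k=\sum_\nu\omega_\nu/\lambda_\nu=O(1/\Lambda)$, this yields

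$$1-r_k=z\Delta_k\big(1+O(1/\Lambda)\big),\qquad \log r_k=-z\Delta_k\big(1+O(1/\Lambda)\big). \tag{8}$$

To compute $\Delta_k$, set $x_{k-1}=1$ and sum rows $k,\dots,n$ with weights $p_i$. The result is $z\sum_{i=k}^np_ix_i=yp_kf_{k-1}(1-r_k)$. Letting $z\to0$ gives

$$\Delta_k=\frac{1}{yp_kf_{k-1}}\sum_{i=k}^np_i. \tag{9}$$

By (6), $\Delta_k\le C\beta/\Lambda$ for all $k$, and $\Delta_k\ge c\beta/\Lambda$ when $n-k\ge1/\beta$.

*Step 3: choice of positions.* Put $T_\ell=\sum_{k=2}^\ell\Delta_k$ and $h_\ell=r_2\cdots r_\ell$, with $h_1=1$. Take $n=\lceil C_1\Lambda/\beta\rceil$, where the constant $C_1$ is large enough that $T_{n-2}>\max_i\tau_i$. For $i\ge1$, let $\ell_i$ be the first index in the prescribed residue class with $T_{\ell_i}\ge\tau_i$. Then $T_{\ell_i}=\tau_i+O(1/\Lambda)$ and $\ell_i\ge c\Lambda/\beta$. By (8) and (6),

$$h_{\ell_i}=e^{-\tau_iz}+O(1/\Lambda),\qquad p_{\ell_i}\le Ce^{-c\Lambda}. \tag{10}$$

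*Step 4: the first column.* The first row of the system gives $1/G_{11}=z+yb_1(1-r_2)$. Since $p_2f_1=b_1$, equations (8) and (9) show that

$$1/G_{11}=z\sum_{i=1}^np_i\,\big(1+O(1/\Lambda)\big)=\mu z\big(1+O(1/\Lambda)\big).$$

As $G_{\ell1}=h_\ell G_{11}$, the first claim in (7) follows.

*Step 5: the other columns.* The matrix $\mathsf PG$ is symmetric, so $G_{kl}=(p_l/p_k)G_{lk}$. Let $k$ be one of $\ell_1,\dots,\ell_\kappa$. Then $\mu G_{1k}=p_k\,\mu G_{k1}=O(e^{-c\Lambda})$. Solving rows $2,\dots,n$ for column $k$ gives

$$G_{kk}=\big[(z\mathbb 1+yL_2)^{-1}\big]_{kk}+h_kG_{1k}.$$

By Step 1, the modulus of the first term is at most

$$2\big[(yL_2)^{-1}\big]_{kk}=\frac2y\sum_{i<k}\frac{p_k}{p_ib_i}\le\frac{C\beta}{\Lambda}.$$

The equality is the series resistance formula for the conductances in (4). Hence $\mu G_{kk}=O(1/\Lambda)$. If $l>k$ is another chosen position, then $G_{lk}=(h_l/h_k)G_{kk}$ and $G_{kl}=(p_l/p_k)G_{lk}$. Both ratios are bounded, by (10) and (6). ∎

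In the limit, the feeder responds only to power injected at its head. It passes that response downstream with the factor $e^{-\tau z}$, which is a delay of $\tau D$ together with a gain of $e^{\tau M\Omega^2}$.

### B. Tapped Feeders

For $i=0,\dots,\kappa$, join generator $\ell_i$ to a boundary bus by a tie of strength $\mu t_i>0$. We call tie $0$ the *head* and the others *taps*. Let $B_i,\mathbf u_i,\mathbf v_i,s_i$ be their coefficients in (3). These depend on $\ell_i$ only through its residue modulo 3.

**Lemma 2.** Suppose that every $s_i$ is positive. Then the tapped feeder is stable, and on $\mathcal B$,

$$\frac{\mathcal Y}{\mu}=\sum_{i=0}^\kappa t_iB_i-\frac{t_0}{z+t_0s_0}\Big(\sum_{i=0}^\kappa t_ie^{-\tau_iz}\mathbf u_i\Big)\mathbf v_0^\top+O(1/\Lambda). \tag{11}$$

The implied constant may now also depend on the $t_i$ and the $V_a$.

*Proof.* With the boundary held fixed, the ties add a nonzero, nonnegative diagonal matrix $S$ to $yL$. By (4), $\mathsf P(yL+S)$ is positive definite, so the eigenvalues $\lambda$ of $yL+S$ are positive. The poles are the roots $\zeta$ of $M\zeta^2+D\zeta+\lambda=0$, and they lie in the open left half-plane.

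Put $x_i=\tilde\delta_{\ell_i}$. By (3),

$$x_i=\sum_{k=0}^\kappa\mu G_{\ell_i,\ell_k}\,t_k\,(\mathbf v_k^\top\tilde{\mathbf V}-s_kx_k).$$

If the error terms in (7) are dropped, this linear system has determinant $1+t_0s_0/z$. Its modulus is at least $\operatorname{Im}z/|z|$, which is bounded below on $\mathcal B$. Consequently,

$$x_i=\frac{t_0e^{-\tau_iz}}{z+t_0s_0}\,\mathbf v_0^\top\tilde{\mathbf V}+O(|\tilde{\mathbf V}|/\Lambda).$$

Substituting into $\tilde{\mathbf I}=\mu\sum_it_i(B_i\tilde{\mathbf V}-\mathbf u_ix_i)$ gives (11). ∎

### C. Approximation with Positive Taps

Equation (11) describes a tapped delay line whose weights must be positive. The weights must also be small, so that the terms $t_iB_i$ do not interfere. Neither requirement limits what can be approximated. The next lemma is a variant, with a bound on the coefficient sum, of the approximation theorems of Nussbaum and Walsh [13].

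Its proof uses two classical facts. By Pringsheim's theorem, a power series with nonnegative coefficients and finite radius of convergence $r$ is singular at $r$. By Lavrentiev's theorem, polynomials are dense in $C(\Gamma)$ if $\Gamma\subset\mathbb C$ is compact, with empty interior and connected complement.

**Lemma 3.** For every $\eta>0$, the finite sums $\sum_it_ie^{-\tau_iz}$ with $t_i,\tau_i>0$ and $\sum_it_i\le\eta$ are uniformly dense in the continuous complex functions on $\mathcal B$.

*Proof.* Choose $\tau>0$ with $\tau D\Omega_2<\pi$, and put $q=e^{-\tau z}$. On $\mathcal B$, the function $q$ is injective, $|q|>1$ and $\operatorname{Im}q<0$. Let $\Gamma$ be the union of the arc $q(\mathcal B)$ and its complex conjugate. These two arcs are disjoint and avoid the real axis.

The sums form a convex set. If it is not dense, the Hahn–Banach theorem gives a nonzero complex measure $\nu$ on $\mathcal B$ and a constant $c_1\ge0$ such that

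$$a_k:=\operatorname{Re}\int q^k\,d\nu\ge-c_1\qquad(k\ge1).$$

Push $\nu$ forward by $q$, and average the result with its conjugate reflection. This gives a nonzero measure $\nu'$ on $\Gamma$ with $a_k=\int w^k\,d\nu'$. The function

$$A(x)=\int\frac{xw}{1-xw}\,d\nu'(w)$$

is analytic on the Riemann sphere outside $\{1/w:w\in\Gamma\}$. This excluded set consists of two disjoint arcs inside the unit disk and off the real axis. Near zero, $A(x)=\sum_{k\ge1}a_kx^k$.

The function $A(x)+c_1x/(1-x)$ has nonnegative Taylor coefficients and is analytic along $[0,1)$. By Pringsheim's theorem, its series converges in the unit disk, and hence so does that of $A$. The disk minus the two arcs is connected, so the series of $A$ agrees with $A$ there. Thus $A$ extends analytically to the whole sphere, and $A\equiv A(0)=0$.

The measure $w\,d\nu'$ therefore annihilates all polynomials. Lavrentiev's theorem gives $\nu'=0$, a contradiction. ∎

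We now take $2m$ feeders, one for each boundary bus $a$ and each offset $\delta^\circ\in\{0,\alpha\}$, with the head tied to bus $a$. All rotor angles lie in $[0,3\alpha]$. Let $\Phi$ be the sum, over these feeders, of the right side of (11) without its error term. The formula for $\Phi$ also makes sense at $\varphi=0$.

**Lemma 4.** Let $F:\mathcal B\to\mathbb C^{2m\times2m}$ be continuous, and let $\varepsilon>0$. The ties can be chosen so that $\|\Phi-F\|<\varepsilon$ on $\mathcal B$ and the sum of all the $t_i$ is less than $\varepsilon$. This also holds at $\varphi=0$.

*Proof.* Give every head the weight $t_0=\varepsilon/(4m)$, and let $\Phi_0$ be the value of $\Phi$ without taps. The $2m$ head vectors $\mathbf v_0$ form a basis of $\mathbb R^{2m}$.

On each feeder, a tap can end at any boundary bus and start at rotor angle $\delta^\circ$ or $\delta^\circ+\alpha$. The resulting $2m$ vectors $\mathbf u$ also form a basis. Hence there are $4m^2$ continuous scalar functions $g_{\mathbf u,\mathbf v_0}$ with

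$$F-\Phi_0=-\sum_{\text{feeders}}\frac{t_0}{z+t_0s_0}\sum_{\mathbf u}g_{\mathbf u,\mathbf v_0}\,\mathbf u\mathbf v_0^\top .$$

By Lemma 3, approximate each of them within $\eta$ by a sum of total weight at most $\eta$, and install one tap for each term. The approximation errors and the new terms $t_iB_i$ are bounded by a fixed multiple of $\eta$. A small enough $\eta$ gives both claims. ∎

### D. Universality

**Theorem 1.** Fix $M,D,\rho>0$ and a compact band $\mathcal B\subset(0,\infty)$. Fix boundary voltages with $V_a>0$ and $\cos(\theta_a+\arctan\rho)>0$. For every continuous $F:\mathcal B\to\mathbb C^{2m\times2m}$ and every $\varepsilon>0$, there is a stable area with

$$\max_{\Omega\in\mathcal B}\|\mathcal Y(\Omega)-F(\Omega)\|<\varepsilon$$

and with the following properties.

- (a) All generators have inertia $M$, damping $D$, unit internal voltage magnitude, positive mechanical power, and a common transient reactance $X'>0$ chosen by the construction.
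- (b) Every line has R/X ratio $\rho$.
- (c) Every interior voltage phasor is within $\varepsilon$ of $1$, and the tie strengths sum to less than $\varepsilon$.

*Proof.* Choose $\alpha$ so small that $3\alpha<\varepsilon$, $2\alpha+\varphi<\pi/2$, and $\cos(\delta-\theta_a-\varphi)>0$ for all $a$ and all $\delta\in[0,3\alpha]$. This fixes $\mu$ and makes every $s_i$ positive.

Apply Lemma 4 to $F/\mu$ with tolerance $\varepsilon/\mu$. The DWEs of the feeders add, because the feeders meet only at the boundary. By Lemma 2, a large enough $\Lambda$ gives a stable stiff area that satisfies the error bound, (b) and (c). Appendix A supplies the positive $X'$ and mechanical powers while preserving the strict inequalities. ∎

The band cannot include $\Omega=0$, since $\mathcal Y(0)$ is real.

**Corollary 1.** In the setting of Theorem 1, allow generators of different ratings with the same ratio $D/M$. Then any matrices prescribed at finitely many distinct positive frequencies are attained *exactly* by a stable area whose lines all have R/X ratio $\rho$.

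*Proof.* Multiplying all admittances (including $1/X'$), powers, inertias and dampings by a positive number multiplies $\mathcal Y$ by that number. Placing areas in parallel adds their DWEs. Both operations preserve stability. The attainable tuples therefore form a convex set, which is dense by Theorem 1. A dense convex subset of a finite-dimensional space is the whole space. ∎

## IV. Applications to Source Location

### A. Terminal Tests

**Corollary 2.** Fix $\Omega>0$, and fix $M,D,\rho$ and the boundary voltages as in Theorem 1. Suppose that a Hermitian form in $(\tilde{\mathbf V},\tilde{\mathbf I})$ is nonnegative on all responses at $\Omega$ of all stable areas satisfying (a) and (b). Then it is nonnegative on all of $\mathbb C^{4m}$.

*Proof.* The pairs $(\tilde{\mathbf V},\mathcal Y\tilde{\mathbf V})$ are dense in $\mathbb C^{4m}$. ∎

A form that is always nonnegative detects nothing. So no redesign of the DEF form works for this whole class, even if it is tuned to the frequency, the R/X ratio, the inertia and the damping.

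**Corollary 3.** Fix $M,D,\rho>0$ and $\mathcal B$, and let $m=1$. Each of the following occurs for some area satisfying (a) and (b) and some classical source generator at its boundary bus.

1. The source absorbs dissipating power under every forcing in $\mathcal B$ that moves its terminal voltage.
2. Throughout $\mathcal B$, the terminal data of the source satisfy the equation of a prescribed unforced generator $\mathcal Y_g$, with error at most $\varepsilon|\tilde{\mathbf V}|$ for a prescribed $\varepsilon>0$.

In both cases, the complete system is small-signal stable apart from the simple zero eigenvalue of a common rotation.

*Proof.* For the first claim, approximate $F=-\mathbf M$. Since $\mathbf M^2=\mathbb 1$, the matrix $\mathbf N$ is then close to $-\mathbb 1$. For the second, approximate $F=-\mathcal Y_g$, noting that the current entering the source is $-\mathcal Y\tilde{\mathbf V}$. Appendix B constructs the source generator. ∎

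The imitated generator generally differs from the actual source machine. Methods that know the parameters of that machine, such as [4], are therefore unaffected.

### B. The Number of Generators Needed for Certain Failure

The feeders of Section III grow long as $\rho\to0$. Among stiff areas, no topology avoids this growth.

**Theorem 2.** Consider a stable stiff area with one boundary bus, at least one tie, and $n$ generators. Suppose that every line has R/X ratio at most $\rho$ and angle difference at most $\bar\alpha<\pi/2$. Suppose also that $D_k/M_k\ge\gamma>0$ for all $k$. Let $\Omega>0$ and $\sigma=\gamma/\sqrt{\gamma^2+\Omega^2}$. If

$$n\rho\tan\bar\alpha\le\sigma/120, \tag{12}$$

then a pure angle oscillation of the boundary voltage sends positive dissipating power into the area. In particular, $\mathbf N(\Omega)$ has a positive eigenvalue.

*Proof.* Label the boundary bus $0$, and choose the angle reference so that its voltage is $E_0>0$, with $\delta_0=0$. Let $w_{ik}$ be the derivative, with respect to $\delta_i$, of the power sent from bus $i$ toward bus $k$. By (2), a line between them contributes

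$$yE_iE_k\cos\varphi\cos(\delta_i-\delta_k)\,\big[1+\tan\varphi\tan(\delta_i-\delta_k)\big].$$

Deleting the bracket defines symmetric weights $w^\circ_{ik}\ge0$, and $|w_{ik}-w^\circ_{ik}|\le aw^\circ_{ik}$ with $a=\rho\tan\bar\alpha$. A superscript $\circ$ marks quantities built from the symmetric weights.

*Step 1: a formula for the dissipating power.* Let $\mathcal L$ be the Laplacian of the $w_{ik}$ with row and column $0$ removed. Put $\mathbf w=(w_{i0})$, $\hat{\mathbf w}=(w_{0i})$ and $Z=\operatorname{diag}(-M_k\Omega^2+jD_k\Omega)$. The response of the boundary power to the boundary angle is

$$K=\sum_iw_{0i}-\hat{\mathbf w}^\top(Z+\mathcal L)^{-1}\mathbf w.$$

It differs from $E_0^2\mathcal Y_{12}$ by a real constant, so $\operatorname{Im}K=E_0^2\mathbf N_{22}$. We must show that this is positive.

Define the diagonal matrices $H=|Z|$, $\Theta=ZH^{-1}$ and $W=(\operatorname{Im}\Theta)^{1/2}$. The diagonal entries of $W$ lie in $[\sqrt\sigma,1]$. Put

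$$\xi=H^{1/2}(Z+\mathcal L)^{-1}\mathbf w,\qquad \hat\xi=H^{1/2}(Z+\mathcal L^\top)^{-1}\hat{\mathbf w}.$$

The resolvent identity, applied to $K-\bar K$, gives

$$\operatorname{Im}K=(W\hat\xi)^\dagger(W\xi). \tag{13}$$

*Step 2: entrywise comparison.* Set

$$\mathcal R=H^{1/2}(H+\mathcal L)^{-1}H^{1/2},\qquad \mathbf g=\mathcal RH^{-1/2}\mathbf w,\qquad \mathcal A=\mathbb 1+\mathcal R(\Theta-\mathbb 1).$$

Then $\mathcal A\xi=\mathbf g$. We now use an argument from Markov chain perturbation theory [14]. By the all-minors matrix-tree theorem [15], the determinant of $H+\mathcal L$ and the entries of its adjugate are polynomials in the $w_{ik}$ with nonnegative coefficients. Their degrees are at most $n$ and $n-1$, respectively.

Each entry of $\mathcal R$ or $\mathbf g$ therefore differs from its symmetric counterpart by a relative error of at most

$$\eta=\Big(\frac{1+a}{1-a}\Big)^n-1\le e^{2\sigma/119}-1\le\frac{\sigma}{51},$$

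where we used (12). The matrix $\mathcal R^\circ$ has nonnegative entries and norm at most 1. It follows that $\|\mathcal A^\circ\|\le3$, and

$$\|\mathcal A-\mathcal A^\circ\|\le2\eta,\qquad |\mathbf g-\mathbf g^\circ|\le3\eta|\xi^\circ|. \tag{14}$$

*Step 3: comparison of the solutions.* Let $Q=H^{-1/2}(Z+\mathcal L^\circ)H^{-1/2}$. Since $\operatorname{Im}(x^\dagger Qx)=|Wx|^2$, we have $\|WQ^{-1}\|\le\sigma^{-1/2}$. Moreover, $(\mathcal A^\circ)^{-1}=\mathbb 1-Q^{-1}(\Theta-\mathbb 1)$, so $\|W(\mathcal A^\circ)^{-1}\|\le3\sigma^{-1/2}$.

Apply this bound and (14) to $\mathcal A^\circ(\xi-\xi^\circ)=\mathbf g-\mathbf g^\circ-(\mathcal A-\mathcal A^\circ)\xi$. We obtain

$$|W(\xi-\xi^\circ)|\le\frac{3\eta}{\sigma}\big(3|W\xi^\circ|+2|W\xi|\big)\le\frac{5|W\xi^\circ|+2|W(\xi-\xi^\circ)|}{17}.$$

Thus $|W(\xi-\xi^\circ)|\le|W\xi^\circ|/3$. The same argument, with $\mathcal R^\top$ and $\hat{\mathbf w}$, gives $|W(\hat\xi-\xi^\circ)|\le|W\xi^\circ|/3$. Since there is a tie, $\xi^\circ\ne0$. By (13),

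$$\operatorname{Im}K\ge\big(1-\tfrac23-\tfrac19\big)|W\xi^\circ|^2>0. \qquad ∎$$

**Theorem 3.** Fix $\gamma,\Omega>0$ and $\bar\alpha\in(0,\pi/2)$. Consider stable stiff areas with one boundary bus, R/X ratios at most $\rho$, line angles at most $\bar\alpha$, and all $D_k/M_k\ge\gamma$. Let $n^\star(\rho)$ be the least number of generators in such an area with $\mathbf N(\Omega)\prec0$. There is a constant $C=C(\gamma,\Omega,\bar\alpha)$ such that, for all sufficiently small $\rho>0$,

$$\frac{\sigma}{120\,\rho\tan\bar\alpha}<n^\star(\rho)\le\frac C\rho .$$

*Proof.* The lower bound is Theorem 2. For the upper bound, take $M=1$, $D=\gamma$, $\alpha=\bar\alpha/3$, boundary voltage $1$, and a band containing $\Omega$.

Use Lemma 4 at $\varphi=0$ to fix the weights, delays and residues of the ties so that $\|\Phi+\mathbf M\|<1/4$. By continuity in $\varphi$, the same choice gives $\|\Phi+\mathbf M\|<1/2$ and $s_i>0$ for all small $\rho$. The constants in Lemmas 1 and 2 are uniform for these $\rho$. One value of $\Lambda$ therefore gives $\|\mathcal Y/\mu+\mathbf M\|<1$ for all of them, and hence $\mathbf N\prec0$.

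The two feeders contain $O(1/\beta)$ generators. By (5), $\beta/\rho\to\frac23(\tan2\alpha-2\tan\alpha)>0$ as $\rho\to0$. ∎

**Remark 1.** Theorem 3 identifies the order of growth in $\rho$. Its constants have not been optimized, and (12) is too conservative to serve as an operating criterion.

## V. A Three-Bus Test System

With strongly resistive lines, two generators suffice. Let the boundary bus have voltage $1$, and connect two generators to it by separate lines. Each has $E_k=1$ and $X'_k=0.2$. In each branch, the line and the transient reactance together have impedance $\sin75^\circ+j\cos75^\circ$. Thus (3) applies to the internal voltages, with $y=1$ and $\varphi=75^\circ$.

Take $\delta_1=15^\circ$ and $\delta_2=60^\circ$. Then $s_1=\cos60^\circ$ and $s_2=\cos15^\circ$ are positive, so the area is stable. By (2), the generators produce about $0.10$ and $0.71$ per unit.

At the forcing frequency, let $M_k\Omega^2=s_k$ and $D_k\Omega=0.1$. Then $g_k:=1/(s_k-M_k\Omega^2+jD_k\Omega)=-10j$, and

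$$J\mathcal Y=\sum_{k=1}^2\Big[e^{\varphi J}-g_k\,\mathbf e\big(\delta_k+\varphi+\tfrac\pi2\big)\,\mathbf e\big(\delta_k-\varphi+\tfrac\pi2\big)^\top\Big]. \tag{15}$$

Write $\Sigma(\chi)=\begin{bmatrix}\cos\chi&\sin\chi\\ \sin\chi&-\cos\chi\end{bmatrix}$. The symmetric part of the $k$th outer product in (15) is $\frac12\big(\cos2\varphi\,\mathbb 1-\Sigma(2\delta_k)\big)$. Therefore,

$$\mathbf N=-5\sqrt3\,\mathbb 1-5\sqrt2\,\Sigma(75^\circ)+2\sin75^\circ\,\mathbf M .$$

The matrices $\Sigma(75^\circ)$ and $\mathbf M$ anticommute, and each squares to $\mathbb 1$. The eigenvalues of $\mathbf N$ are thus

$$-5\sqrt3\pm\sqrt{52+\sqrt3}\;\approx\;-1.33,\ -15.99 .$$

Both are negative, although both generators are positively damped. With the source of Appendix B, this is a three-bus system, stable up to a common rotation, that contradicts [5, Thm. 4 and Remark 1].

The argument in [5] assumes that positive generator damping cannot remove the network's ability to absorb dissipating power. However, (15) gives $\operatorname{tr}\mathbf N=\cos2\varphi\sum_k|\operatorname{Im}g_k|$. Once $\varphi>45^\circ$, each damped generator contributes negatively to this trace.

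**Remark 2.** Two generators are the minimum. With one, the DWE is a real matrix plus $g\,\mathbf u\mathbf v^\top$ for a complex scalar $g$ and real vectors $\mathbf u,\mathbf v$. A real $\tilde{\mathbf V}\ne0$ orthogonal to $\mathbf v$ then produces a real current, so $\tilde{\mathbf V}^\dagger\mathbf N\tilde{\mathbf V}=0$.

## VI. Conclusion and Future Work

Without line resistance, every area considered here is passive in the DEF sense. With any fixed positive R/X ratio, stable areas approximate every continuous response on a compact band of positive frequencies. A guarantee for a terminal energy method must therefore use more than the R/X ratio, the inertia and damping, the flatness of the voltage profile, and stability. For stiff areas, a bound on the number of generators is one such piece of information, and Theorem 3 gives the order at which certain failure first becomes possible.

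The areas built in Section III are not typical grids. They have many machines, strong interior lines, small transient reactances and large internal gains, so their linear regime may be narrow. It remains open how many generators a given response requires at a given accuracy, and whether networks without loops are also universal.

## Appendix A: Positive Transient Reactance

Start from a stable stiff area. A constant power load at a generator bus adds a constant to $P_{e,k}$ and does not change the linearization. Choose these loads so that every $P_{m,k}$ is positive.

Now insert a common reactance $X'$, keeping the rotor angles and boundary voltages. The interior voltage phasors solve

$$V_k=E_ke^{j\delta_k}-jX'I_k,$$

where the current $I_k$ drawn by the lines and the load is a smooth function of the bus voltages near the operating point. At $X'=0$, the Jacobian of these equations with respect to the interior voltages is the identity.

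By the implicit function theorem, the solution is smooth in the rotor angles, the boundary voltages and $X'$. The operating voltages, the balancing mechanical powers and the linearized state-space matrices are therefore continuous in $X'$. For small $X'>0$, the area remains stable, the mechanical powers remain positive, and $\mathcal Y$ changes arbitrarily little on $\mathcal B$.

## Appendix B: Attaching a Source Generator

Consider a stable area with one boundary bus. Let $\chi(\zeta)$ be its characteristic polynomial, and let $K(\zeta)$ be the transfer function from the boundary angle to the power entering the area. This function is proper and has no poles in $\operatorname{Re}\zeta\ge0$. A common rotation changes no power, so $K(0)=0$. Hence $K(\zeta)/\zeta$ is bounded on that half-plane.

Attach a generator with zero transient reactance, any inertia $M_0>0$, and damping $D_0>\sup_{\operatorname{Re}\zeta\ge0}|K(\zeta)/\zeta|$. The characteristic polynomial of the complete system is proportional to

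$$\chi(\zeta)\,\zeta\,\big(M_0\zeta+D_0+K(\zeta)/\zeta\big).$$

The last factor has positive real part when $\operatorname{Re}\zeta\ge0$, so the only root there is the simple root at zero.

A constant power load on the source side makes the mechanical power positive, and it exchanges no dissipating power [5]. A small positive transient reactance can then be inserted as in Appendix A, with the internal voltage adjusted to keep the boundary operating point. The zero eigenvalue persists by rotational symmetry, and the others stay in the open left half-plane by continuity.
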